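\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hq}{\widehat{q}}
\newcommand{\hp}{\widehat{p}}
\newcommand{\hV}{\widehat{V}}
\newcommand{\fat}{\mathrm{fat}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{Learning Contextual MDPs by Underestimating the Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the sample complexity theorem of Levy and Mansour for
contextual MDPs with unknown, context-dependent dynamics. The learner lowers its
estimated transition probabilities so that, for most contexts, they lie below the
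true ones. The error of the model is then the probability mass that it loses.
We obtain smaller sample bounds for both the absolute and the square loss, and
repair the original treatment of agnostic rewards.
\end{abstract}

\noindent\textbf{Keywords:} Contextual MDP, Sample Complexity, Regression Oracle,
Reward-Free Exploration

\section{Introduction}
A Markov decision process (MDP) models an agent whose actions change the state of
its environment. Often the environment also depends on side information that stays
fixed during an episode. A tutoring system, for instance, offers all students the
same exercises, but the effect of an exercise depends on the student's background.
A contextual MDP (CMDP) captures this by assigning an MDP to each \emph{context}.
Contexts rarely repeat, so the learner must generalize between them.

\citet{LM22} reduced this problem to supervised learning. Their main theorem, the
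first theorem of their Section~5, treats unknown context-dependent dynamics. The
dynamics lie in given function classes of dimension $d$, and the rewards are
approximated by such classes up to an error $\alpha$. The theorem asserts that, with
probability $1-(\delta+\epsilon/5)$, the learned policy is within
$\epsilon+2\alpha H$ of optimal on average over contexts. The number of
trajectories is given in Table~\ref{tbl}.

\head{Our contributions.}
We prove the bound $\epsilon+2\alpha H$ for both losses, with probability
$1-\delta$ and fewer trajectories (Theorem~\ref{thm:main}). The main difficulty is
that each layer is explored using an estimate of the earlier layers, so errors may
compound. We subtract from every estimated transition probability a width that
depends on the reachability of its state \emph{in the lowered model itself}. A
lowered model understates reachability. Hence its widths are large enough, and the
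next layer is again below the truth. This induction (Lemma~\ref{lem:below}) and one
use of Markov's inequality are the entire analysis of the dynamics.

\begin{table}[ht]
\caption{\label{tbl}Number of trajectories, up to logarithmic factors.}
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
Result & Absolute Loss & Square Loss\\
\hline
\citet{LM22} & $d\epsilon^{-6}H^9|S|^{11}|A|^2$ & $d\epsilon^{-8}H^{13}|S|^{15}|A|^2$\\
\hline
Theorem~\ref{thm:erm}: $\alpha=0$, $2H$ oracle calls &
\multicolumn{2}{c|}{$d\epsilon^{-3}H^4|S|^5|A|$}\\
\hline
Theorem~\ref{thm:main}: any $\alpha$ &
\multicolumn{2}{c|}{$d\epsilon^{-4}H|S|^8|A|^2$}\\
\hline
\end{tabular}
\end{center}
\end{table}

For $\alpha>0$ the original result needs two corrections, which we justify by
counterexamples in Appendix~\ref{app:ex}. First, its definition of $\alpha$ leaves
the distribution unspecified, and its proof uses the exploration distribution. With
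that reading no learner achieves $\epsilon+2\alpha H$. We take the worst
distribution induced by a policy. Second, planning with rewards fitted by empirical
risk minimization (ERM) misses the bound even if $\alpha$ is measured in the supremum
norm. Theorem~\ref{thm:main} therefore searches a finite set of policies, and we do
\emph{not} claim that it is oracle-efficient. With a square-loss oracle this is
unavoidable. The efficient learner of Theorem~\ref{thm:erm} also handles agnostic
rewards, with a larger approximation term.

\section{Related Work}
\noindent\textbf{Contextual Reinforcement Learning.}
The model is due to \citet{HDM15}. From \citet{LM22} we keep the layer-by-layer
schedule, the policies that maximize the estimated probability of reaching a random
target, and the indicator labels for transitions. We do not need their reachability
thresholds, their sets of good states and the procedure that estimates them, their
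sink and normalization, or their bounds on the number of successful episodes.

Later work assumes that the rewards are realizable too. \citet{QHS24} is the closest
to ours. They explore by layers, discard rarely used transitions, and compare
``trusted'' occupancy measures with the true ones through Hellinger distances; see
also \citet{HQS26}. \citet{LRCM26a,LRCM26b} use optimistic bonuses and
change-of-measure inequalities. These papers use density estimation oracles and
obtain $\sqrt T$ regret, a better rate than ours. Our aim is a short argument from
regression alone, with no simulation lemma or change of measure. Turning the total
error of a context into pointwise bounds is an idea we share with the counterfactual
confidence bounds of \citet{XZ20} and \citet[Eq.~(5)]{LRCM26b}.

\head{Tabular Exploration.}
Covering each state by a policy that maximizes its reachability is standard in
reward-free learning \citep{JKSY20}. Subtracting a confidence width to obtain a
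kernel below the true one appears in \citet{AKW19}, \citet{JLR23} and \citet{Z26}.
Their widths come from visit counts, which do not exist for a new context. What we
add is that the lowered model can supply its own widths.

\head{Contextual Bandits and Misspecification.}
Choosing a policy by importance weighting is classical \citep[e.g.,][]{LZ07}. We
combine it with the sampling argument for sparse mixed strategies of \citet{A94} and
\citet{LY94}, also known as Maurey's method. \citet{ACK24} show that least squares
amplifies misspecification under a change of distribution. Our counterexamples are
instances of that phenomenon.

\section{Preliminaries and Notations}
\noindent\textbf{Contextual MDP.}
The sets of contexts $\mathcal C$, states $S$ and actions $A$ are finite. The states
form known layers $S_0=\{s_0\},S_1,\dots,S_H$, so $H\le|S|$. An episode begins by
revealing a fresh context $c$, drawn from an unknown distribution $\mathcal D$. At
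step $h<H$ the learner plays $a_h$ in $s_h\in S_h$, receives $R_h\in[0,1]$ with mean
$r^c(s_h,a_h)$, and moves to $s_{h+1}\sim P^c(\cdot|s_h,a_h)$ in $S_{h+1}$. Both $P$
and $r$ are unknown. Unrestricted sums over $(s,a)$ range over $S_{<H}\times A$,
where $S_{<H}=S\setminus S_H$. Throughout, $\epsilon,\delta\in(0,1]$.

\head{Policies and occupancy measures.}
A policy $\pi$ gives a distribution $\pi_c(\cdot|s)$ over actions for every context
and state. Its occupancy measure is defined by
\[
q_c^\pi(s_0)=1,\qquad q_c^\pi(s,a)=q_c^\pi(s)\pi_c(a|s),\qquad
q_c^\pi(s')=\sum_{s\in S_h,\,a}q_c^\pi(s,a)P^c(s'|s,a)\quad(s'\in S_{h+1}).
\]
As usual, policies and mixtures of deterministic policies have the same set of
occupancy measures. We write $\E_\pi$ for expectation over $c\sim\mathcal D$ and a
trajectory of $\pi$. For a nonnegative array $\hP$, whose rows need not sum to one,
the same recursion defines $\hq_c^\pi$.

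\head{Value and planning.}
For a reward function $g$ with values in $[0,1]$, let
\[
V_c(\pi,g)=\sum_{s,a}q_c^\pi(s,a)g^c(s,a),\qquad
\hV_c(\pi,g)=\sum_{s,a}\hq_c^\pi(s,a)g^c(s,a),\qquad
V(\pi,g)=\E_c V_c(\pi,g).
\]
Let $\pi^\star$ maximize $V_c(\cdot,r)$ and let $\pi^g$ maximize $\hV_c(\cdot,g)$,
for every $c$. Backward induction computes $\pi^g_c$ for any nonnegative $\hP^c$.
Ties are broken by a fixed rule.

\head{Function approximation.}
For each $h<H$ we are given $[0,1]$-valued classes $\F_h^P$ on
$\mathcal C\times S_h\times A\times S_{h+1}$ and $\F_h^R$ on
$\mathcal C\times S_h\times A$. As in \citet{LM22}, $\F_h^P$ contains layer $h$ of
$P$. All classes have pseudo-dimension at most $d$, where $d\ge1$. A bound on the
fat-shattering dimension is also enough (Appendix~\ref{app:sl}). The approximation
error of the rewards is
\[
\alpha=\max_{h<H}\ \sup_\pi\ \inf_{f\in\F_h^R}\
\E_\pi\big|f^c(s_h,a_h)-r^c(s_h,a_h)\big|.
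\]
Using the root mean square, or a supremum over all distributions, can only increase
$\alpha$. A bound in terms of this $\alpha$ therefore covers both losses.

\head{ERM oracle.}
Given a list of examples with labels in $[0,1]$, the oracle returns a member of the
class with the least total loss. The loss is either $\ell_1(z,y)=|z-y|$ or
$\ell_2(z,y)=(z-y)^2$. We use the following facts on i.i.d.\ supervised learning,
which Appendix~\ref{app:sl} derives from standard bounds.

\begin{lemma}\label{lem:sl}
Let $\F$ be a $[0,1]$-valued class of pseudo-dimension at most $d$ on a finite set.
Let $(X,Y)$ be a random example with $Y\in[0,1]$, let $f^\star(x)=\E[Y|X=x]$, and
write $\|f\|^2=\E f(X)^2$. For $\xi,\delta\in(0,\frac12)$, any
$n\ge N(\xi,\delta)=O\big(\xi^{-1}(d\ln\frac1\xi+\ln\frac1\delta)\big)$ independent
examples suffice to find each of the following with probability $1-\delta$.
\begin{enumerate}
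\item[(i)] A \emph{$\xi$-net}: a set $\N\subseteq\F$ with
$\ln|\N|=O(d\ln\frac1\xi)$ and $\min_{f'\in\N}\|f-f'\|^2\le\xi$ for all $f\in\F$.
No labels are needed.
\item[(ii)] A \emph{fit}: a function $f\in\F$ with
$\|f-f^\star\|^2\le8\inf_{g\in\F}\|g-f^\star\|^2+\xi$. One call to the ERM oracle of
either loss is enough.
\end{enumerate}
\end{lemma}

\section{Realizable Rewards}\label{sec:real}
In this section we learn the dynamics and then fit the rewards by ERM. The lemmas on
the dynamics make no reference to rewards, and Section~\ref{sec:agn} reuses them.

\head{Our approach.}
An exploration policy may be misled by a transition whose probability is overstated.
We therefore aim for $\hP^c\le P^c$, so that each policy reaches each state at least
as often as the model predicts. A single parameter $\lambda\in(0,1)$ bounds both the
fraction of contexts where this fails and the mass lost in the other contexts. Set
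\[
\eta=\frac{\lambda}{2|S|^{3/2}},\qquad
\xi=\frac{\lambda\eta^2}{|S|^2|A|}=\frac{\lambda^3}{4|S|^5|A|}.
\]

\head{Sample collection.}
Suppose that $\hP$ is defined on the layers before $h$. For $s\in S_h$, let
$\pi_{c,s}$ maximize $\hq_c^\pi(s)$, which is a planning problem. Denote its
predicted and true probabilities of reaching $s$ by
\[
\hp_c(s)=\hq_c^{\pi_{c,s}}(s)=\max_\pi\hq_c^\pi(s),\qquad
p_c(s)=q_c^{\pi_{c,s}}(s).
\]
To \emph{probe} $(s,a)$, observe a new context $c$, follow $\pi_{c,s}$ up to layer
$h$, and play $a$. The probe \emph{hits} if $s_h=s$. A miss is recorded as a dummy
example $(\bot,0)$. All functions are extended by $f(\bot)=0$, which affects neither
the dimension nor the ERM.

\head{Algorithm overview.}
Algorithm~\ref{alg:explore} has one phase per layer. It stores only the functions
$f_h$. For a given context, $\hP^c$ is rebuilt from them with one planning call per
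state.

\begin{algorithm}[ht]
\caption{EXPLORE$(\lambda)$}\label{alg:explore}
\begin{algorithmic}[1]
\For{$h=0,\dots,H-1$}
  \For{$N(\xi,\delta/(3H))$ episodes}
    \State draw $(s,a,s')$ uniformly from $S_h\times A\times S_{h+1}$ and probe $(s,a)$
    \State record $((c,s,a,s'),\mathbb I[s_{h+1}=s'])$ on a hit, and $(\bot,0)$ on a miss
  \EndFor
  \State fit $f_h\in\F_h^P$ to these examples by Lemma~\ref{lem:sl}(ii)
  \State define $\hP^c(s'|s,a)=\max\big\{0,\ f_h^c(s'|s,a)-\eta/\sqrt{\hp_c(s)}\big\}$,
  read as $0$ if $\hp_c(s)=0$
\EndFor
\end{algorithmic}
\end{algorithm}

\head{Approximate optimal policy.}
Each probe of phase $h$ also gives a reward example, namely $((c,s,a),R_h)$ on a hit
and $(\bot,0)$ on a miss. Fit $g_h\in\F_h^R$ to these examples and output $\pi^g$,
where $g=(g_h)_{h<H}$. Let $\bar\alpha$ be the maximum over $h$ of
$\inf_{f\in\F_h^R}\|f-r\|$ under the distribution of these examples. A random probe
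is a mixture of policies, so $\alpha=0$ implies $\bar\alpha=0$.

\begin{theorem}\label{thm:erm}
Let $\lambda=\epsilon/(4H)$. With probability at least $1-\delta$,
\[
V(\pi^\star,r)-V(\pi^g,r)\le\epsilon+6\bar\alpha\sqrt{H|S||A|}.
\]
The learner uses $\widetilde O\big(d\epsilon^{-3}H^4|S|^5|A|\log\frac H\delta\big)$
trajectories, $2H$ calls to the ERM oracle of either loss, and polynomially many
other operations.
\end{theorem}

\head{Analysis.}
Call a context $c$ \emph{good} if
\[
e(c):=\sum_{h<H}\ \sum_{(s,a,s')\in S_h\times A\times S_{h+1}}
p_c(s)\big(f_h^c(s'|s,a)-P^c(s'|s,a)\big)^2\le\eta^2,
\]
and \emph{bad} otherwise. Let $G$ be the event that the bad contexts have
probability at most $\lambda$ under $\mathcal D$.

\begin{lemma}\label{lem:good}
The event $G$ holds with probability at least $1-\delta/3$.
\end{lemma}
\begin{proof}
Condition on the phases before $h$, whatever their outcome. The examples of phase
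$h$ are i.i.d. The input $(c,s,a,s')$ has probability
$\mathcal D(c)p_c(s)/(|S_h||A||S_{h+1}|)$, and its label has mean $P^c(s'|s,a)$. By
Lemma~\ref{lem:sl}(ii), with probability $1-\delta/(3H)$, layer $h$ contributes at
most $|S_h||A||S_{h+1}|\xi$ to $\E_c e(c)$. If this holds for all $h$, then
$\E_c e(c)\le|S|^2|A|\xi=\lambda\eta^2$, and Markov's inequality gives $G$.
\end{proof}

The next lemma is deterministic, and is the core of the paper.

\begin{lemma}\label{lem:below}
If $c$ is good, then for every policy $\pi$ and layer $h\le H$,
\[
\hq_c^\pi\le q_c^\pi\qquad\text{and}\qquad
\sum_{s\in S_h}\big(q_c^\pi(s)-\hq_c^\pi(s)\big)\le\lambda.
\]
\end{lemma}
\begin{proof}
We omit $c$ and show by induction that $\hP\le P$. If this holds on the layers before
$h$, then $\hq^\pi\le q^\pi$ on $S_h$ for all $\pi$, and in particular
$\hp(s)\le p(s)$. For $s\in S_h$ with $\hp(s)>0$, each term of $e(c)$ is at most
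$\eta^2$, so $|f_h(s'|s,a)-P(s'|s,a)|\le\eta/\sqrt{p(s)}\le\eta/\sqrt{\hp(s)}$. Hence
\begin{equation}\label{eq:width}
0\le P(s'|s,a)-\hP(s'|s,a)\le2\eta/\sqrt{\hp(s)}.
\end{equation}
If $\hp(s)=0$, then $\hP(\cdot|s,a)=0$. This completes the induction and proves the
first claim.

Since $\hq^\pi(s)\le\hp(s)$, inequality \eqref{eq:width} bounds the mass that
$\hq^\pi$ loses between $S_h$ and $S_{h+1}$:
\[
\sum_{s\in S_h,\,a,\,s'}\hq^\pi(s,a)\big(P-\hP\big)(s'|s,a)
\le2\eta|S_{h+1}|\sum_{s\in S_h}\sqrt{\hq^\pi(s)}
\le2\eta|S_{h+1}|\sqrt{|S|}.
\]
The last step is Cauchy--Schwarz. The losses add up to at most
$2\eta|S|^{3/2}=\lambda$, while $q^\pi$ has mass one on every layer.
\end{proof}

In particular, for every good $c$, state $s$, policy $\pi$ and reward function $g$,
\begin{equation}\label{eq:value}
0\le p_c(s)-\hp_c(s)\le\lambda,\qquad
0\le V_c(\pi,g)-\hV_c(\pi,g)\le H\lambda.
\end{equation}

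\begin{proof}[Proof of Theorem~\ref{thm:erm}]
Let $\Delta(c)=\big(H\sum_{s,a}p_c(s)(g^c(s,a)-r^c(s,a))^2\big)^{1/2}$. Apply
Lemma~\ref{lem:sl}(ii) to the reward examples of each layer, with accuracy
$\lambda^2/(H|S||A|)\ge\xi$. With probability $1-\delta/3$ we get
$\E_c\Delta(c)^2\le8H|S||A|\bar\alpha^2+\lambda^2$. Assume this and $G$.

For a good $c$ we have $\hq_c^\pi(s,a)\le p_c(s)$ and $\sum_{s,a}\hq_c^\pi(s,a)\le H$.
By Cauchy--Schwarz, $|\hV_c(\pi,g)-\hV_c(\pi,r)|\le\Delta(c)$ for all $\pi$. By
\eqref{eq:value} and the choice of $\pi^g$,
\[
V_c(\pi^\star,r)-V_c(\pi^g,r)\le H\lambda+\hV_c(\pi^\star,r)-\hV_c(\pi^g,r)
\le H\lambda+2\Delta(c).
\]
Bad contexts add at most $H\lambda$ to the expectation. The total is at most
$2H\lambda+2\lambda+6\bar\alpha\sqrt{H|S||A|}$, as required. The number of
trajectories is $HN(\xi,\delta/(3H))$.
\end{proof}

\section{Agnostic Rewards}\label{sec:agn}
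We now obtain the approximation term $2\alpha H$.

\head{Our approach.}
A reward function that fits the probes best may fit the optimal policy poorly. We
therefore list finitely many reward functions, plan for each, and compare the
resulting policies by their estimated return. One batch of probes evaluates all of
them, because $\hq_c^\pi(s)\le\hp_c(s)$ for every $\pi$.

\head{Algorithm overview.}
Algorithm~\ref{alg:select} uses the parameters
\[
\lambda=\frac{\epsilon}{12|S|},\qquad\rho=\frac{\epsilon}{12H},\qquad
k=\big\lceil\rho^{-2}\ln(2|S||A|)\big\rceil.
\]
Given a probe of $(s,a)\in S_h\times A$ in context $c$, the \emph{score} of a policy
$\pi$ is
\[
Z(\pi)=|S_{<H}||A|\cdot\frac{\hq_c^\pi(s,a)}{\hp_c(s)}\cdot\mathbb I[s_h=s]\,R_h
\ \in\big[0,|S||A|\big],\qquad\text{where }0/0=0.
\]

\begin{algorithm}[ht]
\caption{SELECT}\label{alg:select}
\begin{algorithmic}[1]
\State run EXPLORE$(\lambda)$ to obtain $\hP$
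\For{$h=0,\dots,H-1$}
  \State find a $\frac{\rho^2}{|S||A|}$-net $\N_h$ of $\F_h^R$ under
  $\mathcal D\times\mathrm{Unif}(S_h\times A)$, with confidence $1-\frac{\delta}{3H}$
\EndFor
\State let $\G$ consist of all $g=(g_h)_{h<H}$ with each $g_h$ an average of $k$
members of $\N_h$ (repeats allowed)
\State probe $m=\lceil|A|^2\lambda^{-2}\ln(6|\G|/\delta)\rceil$ independent uniform
pairs $(s,a)\in S_{<H}\times A$
\State \textbf{return} the policy $\widehat\pi\in\{\pi^g:g\in\G\}$ with the largest
average score
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main theorem]\label{thm:main}
With probability at least $1-\delta$, Algorithm~\ref{alg:select} returns a policy
that satisfies
\[
\E_{c\sim\mathcal D}\big[V_c(\pi^\star,r)-V_c(\widehat\pi,r)\big]\le\epsilon+2\alpha H.
\]
It uses $\widetilde O\big(d\epsilon^{-4}H|S|^8|A|^2\log\frac H\delta\big)$
trajectories.
\end{theorem}

\head{Analysis.}
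Condition on the data collected before the last $m$ probes. Assume that $G$ holds and
that all the nets are valid, which has probability at least $1-2\delta/3$. We first
show that some candidate is nearly optimal.

\begin{lemma}\label{lem:cand}
Some $g\in\G$ satisfies $V(\pi^\star,r)-V(\pi^g,r)\le2H(\alpha+2\rho+\lambda)$.
\end{lemma}
\begin{proof}
Fix $h$, and evaluate all functions inside $\E_\pi$ at $(c,s_h,a_h)$. For each
$f\in\F_h^R$ there is $f'\in\N_h$ such that, for all $\pi$,
\[
\E_\pi|f-f'|\le\Big(\E_c\sum_{s\in S_h,\,a}(f-f')^2\Big)^{1/2}\le\rho.
\]
So for every mixture of deterministic policies, some member of $\N_h$ has mean
absolute error at most $\alpha+\rho$. By the minimax theorem for matrix games, one
distribution $w$ on $\N_h$ achieves this against all policies. By convexity its mean
$\bar f$ satisfies $\E_\pi|\bar f-r|\le\alpha+\rho$ for all $\pi$.

Let $g_h$ be the average of $k$ independent draws from $w$. For each $c$, Hoeffding's
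maximal inequality bounds the expectation of $\max_{s,a}|g_h^c-\bar f^c|$ by
$\sqrt{\ln(2|S||A|)/(2k)}\le\rho$. Fix draws for which
$\E_c\max_{s,a}|g_h^c-\bar f^c|\le\rho$. Doing this in every layer gives $g\in\G$
with
\[
|V(\pi,g)-V(\pi,r)|\le H(\alpha+2\rho)\qquad\text{for all }\pi.
\]
By \eqref{eq:value}, $V_c(\pi^\star,g)-V_c(\pi^g,g)\le H\lambda$ for good $c$, and so
$V(\pi^\star,g)-V(\pi^g,g)\le2H\lambda$. Apply the last display to $\pi^\star$ and
$\pi^g$.
\end{proof}

Next we show that the scores are accurate.

\begin{lemma}\label{lem:score}
With probability at least $1-\delta/3$, for every $g\in\G$ the average score of
$\pi^g$ is within $3|S|\lambda$ of $V(\pi^g,r)$.
\end{lemma}
\begin{proof}
For any $\pi$ and $c$,
\[
\E[Z(\pi)\mid c]=\sum_{s,a}\frac{\hq_c^\pi(s,a)}{\hp_c(s)}\,p_c(s)\,r^c(s,a),
\]
and the fractions sum to at most $|S|$. Replacing $p_c$ by $\hp_c$ turns this
expression into $\hV_c(\pi,r)$. So for good $c$, by \eqref{eq:value}, both
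$\E[Z(\pi)\mid c]$ and $V_c(\pi,r)$ lie in $\hV_c(\pi,r)+[0,|S|\lambda]$. For bad $c$
both lie in $[0,|S|]$. Hence $|\E Z(\pi)-V(\pi,r)|\le2|S|\lambda$. By Hoeffding's
inequality, the average score differs from $\E Z(\pi)$ by more than $|S|\lambda$ with
probability at most $2\exp(-2m\lambda^2/|A|^2)\le\delta/(3|\G|)$. Take a union bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:cand} and~\ref{lem:score}, with probability at least $1-\delta$,
\[
V(\pi^\star,r)-V(\widehat\pi,r)\le2H(\alpha+2\rho+\lambda)+6|S|\lambda
\le2\alpha H+\epsilon.
\]
Up to logarithmic factors, EXPLORE takes $d\epsilon^{-3}H|S|^8|A|$ episodes and the
nets take $d\epsilon^{-2}H^3|S||A|$. Since $\ln|\G|\le k\sum_h\ln|\N_h|$, the final
probes take $d\epsilon^{-4}H^3|S|^2|A|^2$. As $H\le|S|$, all three are within the
stated bound.
\end{proof}

\section{Discussion}
A model that lies below the true dynamics certifies that its exploration policies
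reach their targets, and its error can be read from its missing mass. This is why the
layers can be analyzed without thresholds and without tracking how errors propagate.
We have not optimized the exponents. Appendix~\ref{app:ex} shows that a square-loss
oracle cannot give the term $2\alpha H$ efficiently. We leave the same question open
for the absolute-loss oracle.

\appendix
\section{Sample Complexity of Supervised Learning}\label{app:sl}
\subsection{Known Results}
Let $\fat_\F(t)$ be the fat-shattering dimension of $\F$ at scale $t$. It is
nonincreasing in $t$ and at most the pseudo-dimension \citep[Chapter~11]{AB99}. Let
$M(\F,t)$ be the supremum, over distributions $\nu$, of the $L_2(\nu)$ covering number
at radius $t$. For $n$ independent examples, let $\|\cdot\|_n$ be the empirical $L_2$
norm, and let
\[
L_n(f)=\frac1n\sum_{i=1}^n\big[(f(X_i)-Y_i)^2-(f^\star(X_i)-Y_i)^2\big].
\]
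There is an absolute constant $C$ such that the following hold for all $t\in(0,1)$
and all classes $\F$ bounded by $1$ in absolute value.
\begin{enumerate}
\item[(F1)] Every $t$-separated subset of $\F$ in any $L_2(\nu)$ has at most
$(2/t)^{C\,\fat_\F(t/C)}$ elements. The same bound thus holds for $M(\F,t)$
\citep[Theorem~1]{MV03}.
\item[(F2)] Except with probability $C\,M(\F,t/C)\,e^{-nt^2/C}$, every $f\in\F$ has
$\|f\|\le2\|f\|_n+t$ \citep[Theorem~11.2]{GKKW02}.
\item[(F3)] Except with probability $C\,M(\F,t/C)\,e^{-nt/C}$, every $f\in\F$ has
$\|f-f^\star\|^2\le2L_n(f)+2t$ \citep[Theorem~11.4, with their parameters
$\epsilon=1/2$ and $\alpha=\beta=t$]{GKKW02}.
\end{enumerate}

\subsection{Proof of Lemma~\ref{lem:sl}}
(i) Put $t=\sqrt\xi/3$, and let $\N$ be a maximal $t$-separated subset of $\F$ under
$\|\cdot\|_n$. Its size is bounded by (F1). Apply (F2) to the class of differences,
for which $M(\F-\F,2u)\le M(\F,u)^2$. It follows that every $f\in\F$ is within $3t$
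of $\N$.

(ii) Put $t=\xi/18$ and $b=\inf_{g\in\F}\|g-f^\star\|^2$. Fix $g\in\F$ with
$\|g-f^\star\|^2\le b+t$. A summand $U$ of $L_n(g)$ satisfies $|U|\le1$,
$\E U=\|g-f^\star\|^2$ and $\E U^2\le4\E U$. By Bernstein's inequality,
$L_n(g)\le2\E U+t\le2b+3t$ except with probability $e^{-nt/10}$. By (F1) and (F3),
any $f$ that minimizes the empirical square loss to within $t$ then has
$\|f-f^\star\|^2\le4b+10t$. The $\ell_2$ oracle returns such an $f$.

The $\ell_1$ oracle needs care, since on raw labels it estimates medians rather than
means. Round each label at random to a bit with the same mean. For $y\in\{0,1\}$ and
$z\in[0,1]$,
\[
|z-y|+\int_0^1|z-u|\,du=(z-y)^2+\tfrac12.
\]
Let $J=\lceil2/t\rceil$, and replace each example $(x,y)$ by $J$ copies of itself
together with $(x,j/J)$ for $j=1,\dots,J$. The Riemann sum is within $1/J$ of the
integral. So the $\ell_1$ oracle on this list minimizes the original empirical square
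loss to within $t$.\qed

\subsection{Fat-Shattering Dimension}
The proof uses only $\fat_\F(\kappa\sqrt\xi)\le d$ in (i) and
$\fat_\F(\kappa\xi)\le d$ in (ii), for an absolute constant $\kappa>0$. If no oracle
is required, the first condition also suffices for (ii). Build a $t$-net from half of
the examples, and minimize the square loss over it on the other half. The best error
in the net is at most $2b+2t$, so the argument above gives
$\|f-f^\star\|^2\le8b+18t$.

With this fit, Theorem~\ref{thm:main} needs the dimensions of $\F_h^P$ and $\F_h^R$
at scales of order $\epsilon^{3/2}|S|^{-4}|A|^{-1/2}$ and
$\epsilon H^{-1}(|S||A|)^{-1/2}$, respectively. The ERM calls of \citet{LM22} need
scales below $\epsilon^2/(|A||S|^4H^3)$ and $\epsilon^2/(|S||A|H^2)$ for either loss.
Up to an absolute constant in the scale, our assumption is therefore no stronger.
Theorem~\ref{thm:erm} needs scales of order $\epsilon^3/(H^3|S|^5|A|)$ and
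$\epsilon^2/(H^3|S||A|)$ with either oracle. In the same sense, these are no finer
than their scales for the square loss.

\section{Limits of the Agnostic Guarantee}\label{app:ex}
This appendix is not used in the proofs above. In bounding the reward error,
\citet[Appendix~E]{LM22} apply Markov's inequality to the loss minus the
approximation error, which can be negative. The following examples show that the
conclusion itself is affected.

In each example $H=1$, $\epsilon=\delta=0.1$, and $\mathcal D$ is uniform on a set
$\mathcal C$ that is very large compared with the number of episodes. The instance is
random and the learner fails with probability above $3/4$, so it does so on some fixed
instance.

\head{The error cannot be measured on the exploration distribution.}
Let $|A|=100$ and $\F_0^R=\{0\}$. Each context has one independent, uniformly random
action with reward $1$, and all other rewards are $0$. Under uniform actions, which is
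how their algorithm explores here, the approximation error is $0.01$ for $\ell_1$ and
$0.1$ for $\ell_2$. The claimed suboptimality is thus at most $0.3$. In unseen
contexts the rewarded action is independent of the output. So every learner has
suboptimality at least $0.98$, with probability tending to one as $|\mathcal C|$ grows.

\head{Planning with the ERM reward fails even for the supremum norm.}
In the same instance take $\F_0^R=\{0,\frac14+\frac r2\}$. The second function is
uniformly within $\frac14$ of $r$, so the claimed suboptimality is at most $0.6$. Its
loss on every example is $\frac14$ for $\ell_1$ and $\frac1{16}$ for $\ell_2$. The
average loss of the zero function has mean $0.01$, and is below $\frac1{16}$ with
probability at least $0.84$. In that case ERM returns zero, the planned policy does
not depend on $r$, and the previous lower bound applies.

\head{Other calls to a square-loss oracle do not help.}
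Let $|A|=1000$, with Bernoulli rewards. Independently for each $x=(c,a)$, draw a fair
sign $\sigma$ and set
\[
\big(r(x)-\tfrac12,\ u_x\big)=
\begin{cases}
(\sigma/2,\ \sigma/2)&\text{with probability }1/65,\\
(-\sigma/16,\ \sigma/16)&\text{otherwise.}
\end{cases}
\]
Then $\E u_x=\E[u_xr(x)]=0$. Let $\mathcal B$ contain all $[0,1]$-valued functions
that differ from $\frac12$ on at most $k$ points, and let
$\F_0^R=\mathcal B\cup\{\frac12+u\}$. This class has pseudo-dimension at most $k+1$
and approximates $r$ uniformly within $\frac18$. The claimed suboptimality is thus at
most $0.35$.

Take a learner that accesses the class only through the $\ell_2$ oracle, and run it
with an oracle for $\mathcal B$ instead. With high probability no context repeats.
Given such a history, the $u_x$ are independent and still have mean zero. Consider a
query in which $x$ has multiplicity $w_x$ and mean label $\frac12+z_x$. If it has at
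most $k$ distinct points, then $\mathcal B$ contains a minimizer. Otherwise, rescale
so that $w_x\ge1$ on the set $K$ of the $k$ heaviest points and $w_x\le1$ elsewhere.
The loss of $\frac12+u$ exceeds that of the member of $\mathcal B$ that fits $K$
exactly by
\[
D=\sum_{x\in K}w_x(u_x-z_x)^2+\sum_{x\notin K}w_x(u_x^2-2u_xz_x).
\]
The expectation $\E e^{-D/32}$ factors over $x$. For $x\notin K$, the bound
$u_x^2\ge1/256$ and Hoeffding's lemma show that the factor is at most
$\exp((w_x^2-w_x)/8192)\le1$. For $x\in K$, the variable $(u_x-z_x)^2$ lies in $[0,1]$
and has mean at least $1/256$, so the factor is at most $1-(1-e^{-1/32})/256$. Hence
$\mathbb P[D\le0]\le e^{-\Omega(k)}$.

With $e^{o(k)}$ calls, therefore, all answers are with high probability also valid for
$\F_0^R$, and the run agrees with a run on an oracle for $\F_0^R$. In this run the
output is independent of the rewards in unseen contexts, so its value tends to
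$\frac12$ as $|\mathcal C|$ grows. The optimal value tends to at least
$1-(129/130)^{1000}>0.999$. The suboptimality exceeds $0.49$.

\end{document}
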